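# THE PENALIZED MLE FOR NORMAL MIXTURES IN MEAN AND VARIANCE: WORST-CASE TIME $n^{\Theta(p)}$ UNDER THE EXPONENTIAL TIME HYPOTHESIS

Claude

*Autonomous unpublished manuscript*

Running Title: Complexity of the Penalized MLE

A penalty on the component variances restores the consistency of likelihood inference in normal mixtures, but the resulting estimator is a global maximizer that still has to be found. For the usual penalties, $p$ components and $n$ univariate observations of $O(\log n)$ digits, a grid search finds a near-maximizer in time $n^{O(p)}$. We prove that this exponent has the best possible order. Under the exponential time hypothesis there is a $c>0$ such that, for every sufficiently large fixed $p$, no algorithm does so in worst-case time $O(n^{cp})$. This remains true if the log-likelihood may be in error by $n^{1-\varepsilon}$, with $c$ depending on $\varepsilon$, or if only the fitted standard deviations are wanted to a fixed accuracy. The unequal variances are responsible: with a common variance and fixed $p$, the log-likelihood can be maximized to within 1 in time $n^{O(\sqrt p)}$.

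**1. Introduction.** A normal mixture in mean and variance of order $p$ has density

$$f(x;G)=\sum_{j=1}^p\frac{\pi_j}{\sigma_j}\phi\Big(\frac{x-\theta_j}{\sigma_j}\Big),$$

where $\phi$ is the standard normal density and $G$ is the mixing distribution. We number the components so that $\theta_1\le\cdots\le\theta_p$. The log-likelihood $l_n(G)=\sum_i\log f(x_i;G)$ is unbounded. Hathaway (1985) removed this defect by bounding the ratios of the $\sigma_j$. Chen, Tan and Zhang (2008) instead maximized

$$pl_n(G)=l_n(G)+p_n(G)$$

for a penalty $p_n$, and proved that the penalized maximum likelihood estimator (PMLE) is consistent and efficient when $p$ is known. See also Chen and Tan (2009) and Chen (2017).

The PMLE is defined by a global maximum. In their simulations, Chen, Tan and Zhang computed it by starting the EM algorithm at the true parameter, which a data analyst does not have. Other starts are not safe, since mixture likelihoods can have poor local maxima (Jin et al., 2016) and arbitrarily many critical points (Améndola, Drton and Sturmfels, 2016). A grid search is safe, but costs $n^{O(p)}$. Is there a substantially better method that always works?

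There are reasons to expect one. On the line, least squares clustering is solved by dynamic programming in time polynomial in both $n$ and $p$ (Bellman, 1973). For fixed $p$, Li and Schmidt (2017) fit a $p$-component normal mixture in nearly linear time, even under misspecification, when the criterion is total variation up to a constant factor. Liu, Li and Moitra (2022) obtain time polynomial in $p$ by allowing extra components.

The closest published lower bounds known to us need more dimensions. Tosh and Dasgupta (2018) prove that maximum likelihood for spherical normal mixtures is NP-hard when the dimension grows. Cohen-Addad et al. (2018) obtain an $n^{\Omega(p)}$ bound for $p$-median clustering in dimension four, under the hypothesis used below.

We show that no substantially better method exists, already on the line and for fixed order. Call a sample *regular* if the $x_i$ are multiples of $n^{-4}$ in $[-n,n]$, at mutual distances at least $n^{-2}$. Thus neither ties nor long numbers play a part. Call $G$ a *$\Delta$-maximizer* if $pl_n(G)\ge\sup pl_n-\Delta$. Algorithms are deterministic, and time is counted in bit operations.

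By a *formula* we mean a conjunction of clauses, each with at most three literals, in which each variable occurs at most three times. The exponential time hypothesis (ETH) is equivalent to the following statement: for some $s>0$, satisfiability of formulas with $m$ clauses cannot be decided in time $O(2^{sm})$. The equivalence follows from Impagliazzo, Paturi and Zane (2001) and the linear reduction of Tovey (1984).

Under ETH, for large fixed $p$, finding an $n^{1-\varepsilon}$-maximizer on regular samples takes time $n^{\Omega(p)}$ (Theorem 4). The conditions on the penalty cover both penalties used by Chen, Tan and Zhang, as well as variance floors and ratio constraints. For those two penalties, grid search matches the bound (Theorem 5). With a common variance, the exponent drops to $O(\sqrt p)$ (Theorem 6).

The hard samples consist of $p$ widely separated normal clusters of equal size, and a vanishing fraction of outliers. A component that absorbs some outliers becomes wider, and its longer tail lets it keep them. A few neighboring components therefore have polynomially many stable states, and can store a number of bits proportional to $\log n$. Because the variances differ, the tails of many components can also meet at one point. Outliers near that point impose linear equations on the stored numbers.

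Section 2 contains two lemmas that encode a formula in a smooth maximization problem. Section 3 realizes this problem as a penalized likelihood and proves the lower bound. Section 4 gives the upper bounds.

**2. Technical Lemmas.** In Sections 2 and 3, the number $m$ of clauses is sufficiently large. Order symbols refer to $m\to\infty$ and are uniform in the formula and in $d$ and $p$.

The first lemma turns a formula into moment equations with few unknowns. Packing many Boolean variables into each unknown is a standard device; see Pătraşcu and Williams (2010). A related moment problem, with many unknowns, was proved NP-hard by Gandikota, Ghazi and Grigorescu (2018). Here we need each of $2d$ unknowns to have only $O(m/d)$ digits.

**Lemma 1.** *Given a formula with $m$ clauses and an integer $2\le d\le\sqrt m/\log m$, one can construct in time $2^{O(m/d)}$ integers $X$ and $3X\le b_1<\cdots<b_{2d}\le6X$, a power of two $W$ with*

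$$m/d\le\log W=O(m/d),\qquad W\ge1000\,d\,(6X)^d,$$

*and sets $S_j\subset\mathbb Z\cap[-W,W]$ containing $0$, with the following property. The system*

$$\sum_{j=1}^{2d}u_jb_j^a=0\quad(a=0,\dots,d-1),\qquad u_j\in S_j,\tag{1}$$

*has a solution with $u_1\ge1$ if the formula is satisfiable, and only the zero solution otherwise.*

Proof. **1.** We place the occurrences of the variables in a $d\times d$ array. Distribute the variables evenly among the rows, so that each row has at most $12m/d$ occurrences. Then assign the clauses to columns one at a time. An occurrence goes to the row of its variable and the column of its clause.

Call a cell full if it holds at least $48m/d^2$ occurrences. A row has at most $d/4$ full cells, so each clause can be given a column in which none of its cells is full. In the end, every cell holds at most $51m/d^2$ occurrences.

Let $T=2^{\lceil Cm/d^2\rceil}$ for a large absolute constant $C$. The truth values in a cell can be coded by a number in $\{1,\dots,T\}$.

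**2.** Call the product of the prime factors exceeding $2d$, counted with multiplicity, the rough part of an integer. We use Rankin's method with $\lambda=1/(4\log2d)$. The number of integers up to $T^2$ with rough part at most $T$ is at most

$$\sum_{r\le T}(T^2/r)^{1-\lambda}\prod_{q\le2d,\ q\text{ prime}}(1-q^{\lambda-1})^{-1}\le T^{2-\lambda}d^{O(1)},$$

because $q^\lambda<1.3$. Since $m/d^2\ge\log^2m$, this is below $T^2/(4d)$ when $C$ is large.

A search therefore finds $X\le T^2$ such that $X+1,\dots,X+2d$ have rough parts $q_1,\dots,q_{2d}>T$. In particular $X\ge T\ge d$. For $k\ne k'$, the number $q_k$ is coprime to $X+k'$. Put $\Pi=\prod_{k=1}^{2d}(X+k)$.

**3.** For each assignment to the variables of row $i$, the Chinese remainder theorem gives an integer $0<r_i<\Pi$ whose residue modulo $q_{i+j}$ is the code of cell $(i,j)$, for every $j$. Allow these values of $r_i$, and also $0$. Consider the equations

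$$c_j=\sum_{i=1}^d\frac{r_i}{X+i+j},\qquad j=1,\dots,d.\tag{2}$$

They imply that $\Pi c_j$ is an integer in $[0,\Pi^2]$ and that

$$\Pi c_j\equiv r_i\,\Pi/(X+i+j)\pmod{q_{i+j}}.$$

The multiplier of $r_i$ is invertible, so $c_j$ determines the residues in all cells of column $j$. Allow those $c_j\in\Pi^{-1}\mathbb Z\cap[0,\Pi]$ for which these residues are codes of truth values satisfying the clauses of column $j$. Also allow $0$.

A satisfying assignment gives an allowed solution of (2) with all $r_i>0$. Conversely, in a nonzero allowed solution every $c_j$ is positive. All the residues are then codes, so all $r_i$ are nonzero and together describe a satisfying assignment.

**4.** Take as nodes the numbers $4X-i$ and $5X+j$, for $1\le i,j\le d$, with unknowns $u_i'$ and $u_j''$. Let

$$Q(x)=\prod_{j=1}^d(5X+j-x),\qquad Q_j(x)=Q(x)/(5X+j-x).$$

The $Q_j$ form a basis of the polynomials of degree less than $d$. Hence the equations in (1) are equivalent to

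$$\sum_i\frac{u_i'\,Q(4X-i)}{X+i+j}+u_j''\,Q_j(5X+j)=0,\qquad j=1,\dots,d.$$

These become (2) under the substitution

$$u_i'=\Pi\,d!\,r_i/Q(4X-i),\qquad u_j''=-\Pi\,d!\,c_j/Q_j(5X+j).$$

Here $Q(4X-i)$ is a positive divisor of $\Pi$, and $|Q_j(5X+j)|=(j-1)!(d-j)!$. The allowed values are thus integers of size at most $\Pi^2d!=2^{O(m/d)}$. The smallest node is $4X-d$, and its unknown is positive in every nonzero solution. Sorting the nodes and choosing $W$ large enough completes the proof. □

We next turn (1) into a smooth problem. Put

$$M=W^5,\quad H=W^3,\quad\rho=W^{-15},\quad\gamma=2W^{-32},\quad\kappa=\gamma\rho^2/2=W^{-62},\quad\omega=\kappa/H,$$

$$\alpha_j=\log(b_j/X)\in(1.09,1.8),\qquad\lambda_{aj}=\alpha_jb_j^a\Big/\sum_i\alpha_ib_i^a.$$

For each $u\in S_j$ fix an integer within 1 of $M+W^4u/\alpha_j$, taking $M$ when $u=0$. Call these integers *legal* for $j$. They lie in $\{0,\dots,2M\}$. For $k$ in this range define

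$$U_j(k)=-\gamma\Big(\sum_a\lambda_{aj}\Big)\Big\{\rho(k-M)+\tfrac12\rho^2(k-M)^2\Big\}-\kappa W^6I(k\text{ is not legal for }j),$$

$$P_k=\big(\rho k,\ (H+\rho)(2M-k),\ Hk\big),\qquad T_j(k)=|P_k|^2-U_j(k).$$

For $l=1,\dots,2M$, define thresholds by

$$t_l'=W(l-\tfrac12-2M),\qquad2W^2(Ht_{jl}+\rho t_l')=T_j(l)-T_j(l-1).$$

Since $|U_j|\le1$, we have $t_{jl}=2W(l-\frac12-M)+o(1)$. For $Y=(y,v,w)\in\mathbb R^3$ let

$$g_j(Y)=-|Y|^2-T_j(0)+2W^2\sum_{l=1}^{2M}\Big\{H\log\big(e^{v/W^2}+e^{w/W^2-t_{jl}}\big)+\rho\log\big(e^{v/W^2}+e^{y/W^2-t_l'}\big)\Big\}.$$

With $Y_j=(y_j,v_j,w_j)$, our two objective functions are

$$J_1=\sum_{j=1}^{2d}g_j(Y_j)+\gamma\sum_{a=0}^{d-1}\log\sum_{j=1}^{2d}\lambda_{aj}e^{y_j-\rho M},\qquad J_2=J_1+\omega(w_1-HM).$$

**Lemma 2.** *Take suprema over any subset of $\mathbb R^{6d}$ containing $[-W^9,W^9]^{6d}$. Then $|\sup J_1|=O(\kappa W)$. If the formula is unsatisfiable, $|\sup J_2|=O(\kappa W)$. If it is satisfiable, $\sup J_2\ge\kappa\{W^4/2-O(W)\}$.*

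Proof. We first show that

$$\max_k\{U_j(k)-|Y-P_k|^2\}\le g_j(Y)\le\max_k\{U_j(k)-\tfrac12|Y-P_k|^2\}+e^{-W/5}.\tag{3}$$

In each logarithm in $g_j$, keep only the second exponential when $l\le k$, and only the first when $l>k$. What remains is

$$-|Y|^2+2\langle Y,P_k\rangle-T_j(k)=U_j(k)-|Y-P_k|^2.$$

This gives the lower bound.

For the upper bound, let $k$ be the number of $l$ with $t_{jl}<(w-v)/W^2$, and put $\Delta=|Y-P_k|$. In the logarithms with coefficient $H$ we have then kept the larger exponential. The thresholds are at least $W$ apart, so the total loss in these terms is $O(HW^2)=O(W^5)$. In each of the other logarithms the loss is at most

$$1+|y-v|/W^2+|t_l'|=O(W^6+\Delta),$$

and their weighted total is $o(1+\Delta)$.

If $\Delta\ge H/10$, these losses add up to at most $\Delta^2/2$. If $\Delta<H/10$, then $(w-v)/W^2$ and $(y-v)/W^2$ are within $W/5+o(1)$ of $2W(k-M)$ and $W(k-2M)$, respectively. Every discarded exponential is then at most $e^{-W/4}$ times the one kept. This proves (3).

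The term of $J_1$ with coefficient $\gamma$ has partial derivatives at most $\gamma d$. By (3), restricting each $Y_j$ to the points $P_k$ therefore changes either supremum by $O(d^3\gamma^2+\omega^2+de^{-W/5})=O(\kappa W)$.

Now take $Y_j=P_{k_j}$, and expand that term to second order in the quantities $\rho(k_j-M)$. The remainder is $O(\gamma d\rho^3M^3)=O(\kappa W)$. The first part of $U_j$ cancels the separable terms, leaving

$$J_1=-\kappa\{q(k)+W^6N(k)+O(W)\},\qquad J_2=J_1+\kappa(k_1-M).$$

Here $N(k)$ is the number of illegal coordinates and

$$q(k)=\sum_a\Big\{\sum_j\lambda_{aj}(k_j-M)\Big\}^2.$$

Suppose that $k$ is legal and comes from $u$. The $a$th inner sum is within 1 of $W^4\sum_ju_jb_j^a/\sum_j\alpha_jb_j^a$, whose denominator is at most $W$. Thus $q(k)\le d$ if $u$ solves (1), and $q(k)\ge(W^3-1)^2$ if it does not.

Since $|k_1-M|\le W^5$, every $k$ that does not come from a solution makes both objectives less than $-\kappa W^6/2$. The zero solution has $k_1=M$. A solution with $u_1\ge1$ has $k_1-M\ge W^4/2$. The conclusions follow. □

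**3. The Lower Bound.** We construct a sample and then eliminate regions of the parameter space in turn. Two regions survive, and on them the penalized likelihood reduces to $J_1$ and $J_2$.

**3.1 Conditions on penalty functions.** Let $R=1+\max_ix_i-\min_ix_i$. The penalty may depend on the data and may equal $-\infty$. On regular samples with $n$ large, we require:

**A1.** For every $G$, $\;p_n(G)\le pR^2\sqrt n+\sum_{j:\,\sigma_j<n^{-3}}\log\sigma_j$.

**A2.** If all $\sigma_j\in[1/2,1]$, then $p_n(G)\ge-pR^2\sqrt n$.

The penalties P0 and P1 of Chen, Tan and Zhang have, up to an additive constant, the form

$$p_n(G)=-a\sum_j\{S/\sigma_j^2+\log(\sigma_j^2/S)\}.\tag{4}$$

For P1, $a=0.4$ and $S=1$. For P0, $a=1/n$ and $S$ is a fixed multiple of the variance of the observations between the sample quartiles. On regular samples $aS$ is at least a constant times $n^{-3}$, and $S=O(R^2)$. Both penalties therefore satisfy A1 and A2.

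A constraint is a penalty with values $0$ and $-\infty$. Any floor on the $\sigma_j$ between $n^{-3}$ and $1/2$ is covered, and so is the constraint that all $\sigma_j\in[1/2,1]$.

The results also apply to Hathaway's constraint $\min\sigma_i/\sigma_j\ge c_0$, for fixed $0<c_0\le1/2$. Suppose some $\sigma_j<n^{-3}$, so that $\bar\sigma=\max\sigma_j<n^{-3}/c_0$. Some observation is at least $n^{-2}/2$ from all the means, and hence

$$l_n(G)\le-n\log(c_0\bar\sigma)-n^{-4}/(8\bar\sigma^2)\le-c_0^2n^2/9.$$

A single normal attains $-O(n\log n)$. Adding the floor $n^{-3}$ thus does not change the set of $n$-maximizers.

**3.2 Construction of the sample.** Fix $0<\varepsilon\le1$. Let $15\le p\le\sqrt m/\log m$, put $d=\lfloor(p-3)/6\rfloor$, and apply Section 2. Put

$$Z=W^{100},\qquad\nu=Z^{\lceil100/\varepsilon\rceil},\qquad s_j=1/\alpha_j\in(0.55,0.92).$$

Note that $s_j-s_{j+1}\ge1/(24X)\ge40/W$.

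We use three small absolute constants $\delta_0,\eta,\delta_1$, each sufficiently small in terms of the previous one, with $\eta$ a power of $1/2$. Let $r=\sqrt{1+\eta/2}$ and $\tau=H(M+W^4/4)$.

There are $p$ *cores*. A core $c$ has a center $\mu_c$ and a scale $s_c$, and we write

$$z_c(x)=(x-\mu_c)/s_c,\qquad F_c(x)=Z^4s_c^{-1}\phi(z_c(x)).$$

For $j\le2d$, the cores $A_j,B_j,C_j$ have scale $s_j$ and centers

$$Zs_j,\qquad Zs_j(1+2/W),\qquad Zs_j(1+4/W).$$

The rightmost of these is $C_1$. The remaining cores have scale $s_1$. Together with three points $o_0,o_1,o_2$, they are placed as follows, in the coordinate $z_{C_1}(x)/Z$:

| $o_1$ | $D_1$ | $o_0$ | $D_2$ | $o_2$ | $E$ |
|---|---|---|---|---|---|
| $1$ | $1+r$ | $2+r$ | $3+r$ | $3+2r$ | $3+2r+\sqrt{1-2\tau/Z^2}$ |

Up to five more cores, at coordinates $10,12,\dots$, bring the total to $p$.

There are also weighted *sites*, of three kinds.

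1. The points $a/Z$, for $a=0,\dots,d-1$, have weight $\gamma$.
2. For each $j$ and $l$, the point where $F_{C_j}/F_{B_j}=e^{-t_{jl}}$ has weight $2HW^2$, and the point where $F_{A_j}/F_{B_j}=e^{-t_l'}$ has weight $2\rho W^2$. Each lies within $O(W^7/Z)$ of the midpoint of the two centers concerned.
3. The points $o_1$ and $o_2$ have weight $\omega$, and $o_0$ has weight $\eta Z^2$.

Write $\operatorname{wt}(o)$ for the weight of a site $o$. The sites other than $o_0$ have total weight at most $W^{12}$. At every site, $|z_c|=O(Z)$ for all cores and $|z_c|\le Z$ for some core.

For each core the sample contains the $N=\nu Z^4$ quantiles of the normal law with mean $\mu_c$ and standard deviation $s_c$, at levels $(i-\frac12)/N$. For each site $o$ it contains $\nu\operatorname{wt}(o)$ equally spaced points of $[o,o+\nu^{-1/2}]$. Finally, each observation is moved by at most $n^{-4}$ to a multiple of $n^{-4}$.

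The sample is regular and can be computed in time $n^{O(1)}$. Moreover,

$$R=O(Z),\qquad\nu\le n\le\nu Z^5,\qquad n^{1-\varepsilon}\le\nu/Z,\qquad p\le\log n=O(m/(\varepsilon p)).\tag{5}$$

The number of observations of core $c$ in any half-line differs by at most 1 from the integral of $\nu F_c$ over it. Integration by parts gives, for any $\psi$ of total variation $\operatorname{TV}(\psi)$,

$$\Big|\sum_{i\in c}\psi(x_i)-\nu\int\psi F_c\Big|\le\operatorname{TV}(\psi).\tag{6}$$

**3.3 Location of the near-maximizers.** It is convenient to free the total mass. For $F=tf(\cdot\,;G)$ with $t>0$, put

$$\mathcal L(F)=\nu^{-1}\Big\{\sum_i\log F(x_i)+p_n(G)\Big\}-\int F.$$

For every $G$ the best $t$ is $n/\nu$. By (5), an $n^{1-\varepsilon}$-maximizer $G$ therefore gives a function $F=(n/\nu)f(\cdot\,;G)$ with $\mathcal L(F)\ge\sup\mathcal L-1/Z$.

For a polynomial $\xi$ of degree at most two, let $\beta(\xi)$ be its coefficient of $z^2$, and put

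$$\|\xi\|^2=\int\xi^2\phi,\qquad K(\xi)=\int(e^\xi-1-\xi)\phi.$$

We have $|\xi(z)|=O(\|\xi\|(1+z^2))$. We take $\delta_0$ so small that $\|\xi\|\le\delta_0$ implies

$$|\xi(z)|\le(1+z^2)/100,\qquad K(\xi)=\tfrac12\|\xi\|^2+O(\|\xi\|^3)\ge\tfrac14\|\xi\|^2.$$

Let $\mathcal B$ be the set of families $\xi=(\xi_c)$, indexed by the cores, with all $\|\xi_c\|\le\delta_0$. Define

$$F_\xi=\sum_cF_c\,e^{\xi_c(z_c)},\qquad\Lambda(\xi)=-Z^4\sum_cK(\xi_c)+\sum_o\operatorname{wt}(o)\log F_\xi(o).$$

Each $F_\xi$ is a multiple of a $p$-component mixture whose standard deviations lie in $[1/2,1]$. Let $\mathcal L_0=\nu^{-1}\sum_c\sum_{i\in c}\log F_c(x_i)-pZ^4$.

**Lemma 3.** *Under A1 and A2, $\mathcal L(F_\xi)=\mathcal L_0+\Lambda(\xi)+O(1/Z)$ uniformly on $\mathcal B$.*

Proof. The observations of core $c$ have $|z_c|\le2\sqrt{\log n}$, and distinct centers are at least $Z/W$ apart. At these observations the other components make a relative contribution of at most $e^{-Z}$.

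Apply (6) to $\xi_c$, with its argument truncated at $\pm2\sqrt{\log n}$. This gives

$$\sum_{i\in c}\xi_c(z_c(x_i))=N\int\xi_c\phi+O(\log n).$$

Component $c$ has mass $Z^4\int e^{\xi_c}\phi$. Together these facts produce $\mathcal L_0$ and the first sum in $\Lambda$.

On the range of the data, $\log F_\xi$ has derivative $O(Z)$. Replacing the remaining observations by their sites thus changes $\mathcal L$ by $O(Z^3\nu^{-1/2})$. The penalty contributes at most $pR^2\sqrt n/\nu$ in absolute value. All these errors are $O(1/Z)$. □

We now exclude every fit outside $\mathcal B$. The first step follows Chen, Tan and Zhang: count the observations near a narrow component, and charge their contribution to the penalty.

**Theorem 1.** *Under A1 and A2, if $F=(n/\nu)f(\cdot\,;G)$ and $\mathcal L(F)\ge\sup\mathcal L-1$, then $F=F_\xi$ for some $\xi\in\mathcal B$.*

Proof. A normal density can exceed $n^3$ only if $\sigma<n^{-3}$, and only at distance less than $n^{-2}/2$ from its mean. It does so at no more than one observation, where it is at most $1/\sigma$. Since $\int F\le n$, condition A1 gives

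$$\sum_i\log F(x_i)+p_n(G)\le\sum_i\log\min\{F(x_i),n^4\}+pR^2\sqrt n.\tag{7}$$

This holds for every $G$, so $\sup\mathcal L$ is finite.

Fix a core $c$, and let $r_1,\dots,r_p$ be the ratios of the weighted components of $F$ to $F_c$. Put

$$\psi=\log\Big\{n^{-1}+\sum_j\min(r_j,n^5)\Big\}.$$

At the observations of the core we have $F_c\ge1/n$, and so $\log\min(F,n^4)\le\log F_c+\psi$. Each $r_j$ has at most two monotone pieces, whence

$$\operatorname{TV}(\psi)\le\sum_j\operatorname{TV}\big[\log\{n^{-1}+\min(r_j,n^5)\}\big]=O(p\log n).$$

Also $\psi\le2(\sqrt{F/F_c}-1)+2n^{-1/2}$.

The windows $I_c=\{|z_c|\le\sqrt Z\}$ are disjoint. Let $h_c^2=\int_{I_c}(\sqrt F-\sqrt{F_c})^2$. By the Cauchy–Schwarz inequality, the integral of $\sqrt{FF_c}$ outside $I_c$ is exponentially small in $Z$. Therefore

$$\int\psi F_c\le\int_{I_c}F-Z^4-h_c^2+O(1/Z).$$

We combine this with (6) and (7). As the sites have total weight at most $Z^2$,

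$$\mathcal L(F)\le\mathcal L_0-\sum_ch_c^2+4Z^2\log n+1.$$

On the other hand, Lemma 3 at $\xi=0$ gives $\sup\mathcal L\ge\mathcal L_0-\eta Z^4/2-W^{12}Z^2$. It follows that $h_c^2\le\eta Z^4$ for every $c$. In particular, $\int_{I_c}F\le4Z^4$.

A component with mean outside $I_c$ is monotone on $I_c$. All such components together thus have mass $O(Z^4/\sqrt Z)$ on $\{|z_c|\le1\}$. If $F^{(c)}$ is the sum of the components with means in $I_c$, then

$$\int_{|z_c|\le1}\big(\sqrt{F^{(c)}}-\sqrt{F_c}\big)^2\le2\eta Z^4.$$

So $F^{(c)}\ne0$. There are $p$ windows and $p$ components, and hence each window contains exactly one mean.

We can now write $F^{(c)}=F_ce^{\xi_c(z_c)}$, where $\int_{-1}^1(e^{\xi_c/2}-1)^2\phi\le2\eta$. By Chebyshev's inequality, $|\xi_c|=O(\sqrt\eta)$ on a subset of $[-1,1]$ of measure at least 1. Interpolation at three points of this subset, at mutual distances at least $1/3$, gives $\|\xi_c\|=O(\sqrt\eta)\le\delta_0$. □

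Define $\xi^*$ by requiring that $e^{\xi^*}\phi$ be the normal density with mean 0 and variance $1+\eta$. Then $\|\xi^*\|=O(\eta)$. For $i=1,2$, let $\mathcal B_i\subset\mathcal B$ be given by

$$\|\xi_{D_i}-\xi^*\|\le\delta_1,\qquad\|\xi_{D_{3-i}}\|\le\delta_1,\qquad\|\xi_c\|\le W^{13}/Z^2\quad(c\ne D_1,D_2).$$

In $\mathcal B_i$, the component of $D_i$ has absorbed the observations at $o_0$.

**Theorem 2.** *If $\xi\in\mathcal B$ and $\Lambda(\xi)\ge\max_{\mathcal B}\Lambda-1$, then $\xi\in\mathcal B_1\cup\mathcal B_2$.*

Proof. Let $\zeta=\max\{\|\xi_c\|:c\ne D_1,D_2\}$, and replace all these $\xi_c$ by zero. At every site, $\log F_\xi$ changes by $O(\zeta Z^2)$. At $o_0$ it changes by at most $e^{-Z}$, because $|z_c|=Z$ there for $D_1$ and $D_2$, and $|z_c|\ge2Z$ for the other cores. Hence

$$Z^4\zeta^2/4\le2+O(W^{12}Z^2\zeta),$$

which gives $\zeta\le W^{13}/Z^2$.

Next regard $\Lambda$ as a function of $(\xi_{D_1},\xi_{D_2})$ alone. The terms of the sites other than $o_0$ vary by $O(W^{12}Z^2)$. Up to a constant, $Z^{-4}\Lambda$ is therefore

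$$-K(\xi_{D_1})-K(\xi_{D_2})+\eta\max\{\beta(\xi_{D_1}),\beta(\xi_{D_2})\}+O(1/Z).$$

The function $-K+\eta\beta$ is strictly concave. Its stationarity equations say that $e^\xi\phi$ has moments $1,0,1+\eta$ of orders $0,1,2$, so its maximizer is $\xi^*$. The displayed function, without its error term, thus has exactly two maximizers, $(\xi^*,0)$ and $(0,\xi^*)$. It does not depend on $m$, and compactness completes the proof. □

**3.4 The main results.** It remains to compare $\mathcal B_1$ with $\mathcal B_2$. Put $\delta=\eta/20$. The next theorem does not assume ETH.

**Theorem 3.** *Consider the sample of Section 3.2, and let $j=6d+1$. There is a number $t$, computable in time $n^{O(1)}$, such that the following holds for every penalty satisfying A1 and A2.*

1. *If the formula is satisfiable, then $\sup pl_n>t+n^{1-\varepsilon}$, and every $n^{1-\varepsilon}$-maximizer has $\sigma_{j+1}-\sigma_j\ge3\delta$.*
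2. *If it is unsatisfiable, then $\sup pl_n<t-n^{1-\varepsilon}$, and every $n^{1-\varepsilon}$-maximizer has $\sigma_{j+1}-\sigma_j\le-3\delta$.*

Proof. **Step 1.** On $\mathcal B_1\cup\mathcal B_2$, up to a relative error $e^{-Z}$, only the following components contribute to $F_\xi$:

- at a site of the first kind, those of $A_1,\dots,A_{2d}$;
- at a site of the second kind, those of the two cores that define it;
- at $o_0$, those of $D_1$ and $D_2$;
- at $o_1$, that of $D_1$ on $\mathcal B_1$, and that of $C_1$ on $\mathcal B_2$;
- at $o_2$, that of $E$ on $\mathcal B_1$, and that of $D_2$ on $\mathcal B_2$.

To see this, note that $\xi_c(z_c)=O(W^{13})$ at every site when $c\ne D_1,D_2$. At sites of the first two kinds, each omitted core has $z_c^2$ larger by at least $Z^2/W^2$ than the listed ones, and $D_1,D_2$ have $|z_c|\ge2Z$. The site $o_0$ was treated in Theorem 2.

The same comparison leaves only $C_1$ and $D_1$ at $o_1$, and only $D_2$ and $E$ at $o_2$. There the components of $C_1$ and $E$ have logarithm $-Z^2\{\frac12+o(1)\}$. At $o_i$, the component of $D_i$ has logarithm

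$$-Z^2\Big\{\frac{r^2}{2(1+\eta)}+O(\delta_1)\Big\}\ \text{ on }\mathcal B_i,\qquad-Z^2\Big\{\frac{r^2}2+O(\delta_1)\Big\}\ \text{ on }\mathcal B_{3-i}.$$

Since $1<r^2<1+\eta$, the claim follows when $\delta_1$ is small.

**Step 2.** On $\mathcal B_i$, collect the terms $-Z^4K$ of $D_1$ and $D_2$ and the terms of the sites $o_0$ and $o_i$, keeping only the listed components. They form a function $V_i(\xi_{D_1},\xi_{D_2})$, and no other retained term involves these two cores. Reflection about $o_0$ exchanges $V_1$ and $V_2$ together with their domains. Their maxima therefore have a common value $V^*$.

**Step 3.** For every other core,

$$Z^4K(\xi_c)\ge\{Z^2\beta(\xi_c)\}^2-O(W^{39}/Z^2),$$

with equality up to this error when $\xi_c$ is a multiple of $z^2-1$. At every site,

$$\xi_c(z_c)=Z^2\beta(\xi_c)\,(z_c/Z)^2+O(W^{13}/Z).$$

Let $y_j,v_j,w_j,y_E$ be the values of $Z^2\beta(\xi_c)$ for $c=A_j,B_j,C_j,E$.

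At sites of the second kind, the two listed cores have $(z_c/Z)^2=W^{-2}+O(W^6/Z^2)$. These sites and the cores $A_j,B_j,C_j$ thus produce $\sum_jg_j(Y_j)$ plus a constant. At sites of the first kind,

$$F_{A_j}(a/Z)=Z^4\phi(Z)\,\alpha_j(b_j/X)^a\{1+O(d^2/Z^2)\},$$

so these sites produce the remaining term of $J_1$ plus a constant. The total weighted error is $O(W^{25}/Z)=o(\kappa)$.

One site is left. On $\mathcal B_2$ it is $o_1$, which contributes $\omega\{\log F_{C_1}(o_1)+w_1\}$. On $\mathcal B_1$ it is $o_2$, which contributes $\omega\{\log F_{C_1}(o_1)+\tau+y_E\}$. Here $\max(\omega y_E-y_E^2)=\omega^2/4=o(\kappa)$. Consequently there is a constant $\Lambda_0$ such that

$$\max_{\mathcal B_1}\Lambda=\Lambda_0+\sup J_1+\kappa W^4/4+o(\kappa),\qquad\max_{\mathcal B_2}\Lambda=\Lambda_0+\sup J_2+o(\kappa).$$

The suprema are over coordinates bounded by $W^{13}/\sqrt2$, so Lemma 2 applies.

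**Step 4.** By that lemma, the maximum over $\mathcal B_2$ is the larger one if the formula is satisfiable, and the smaller one otherwise. The difference is at least $\kappa W^4/5=W^{-40}/5$, which is of larger order than $1/Z$. Lemma 3 and Theorems 1 and 2 place every $n^{1-\varepsilon}$-maximizer in the region with the larger maximum.

Components $j$ and $j+1$ are those of $D_1$ and $D_2$. On $\mathcal B_2$ their standard deviations are within $O(\delta_1)$ of $s_1$ and $s_1\sqrt{1+\eta}$, and on $\mathcal B_1$ these values are exchanged. As $s_1(\sqrt{1+\eta}-1)\ge0.2\eta$, the assertions on the $\sigma$'s follow.

Finally, $\sup\mathcal L$ lies above or below $\mathcal L_0+\Lambda_0+3\kappa W^4/8$, according to the case, by at least $\kappa W^4/9$. The constant $\Lambda_0$ is $V^*$ plus explicit terms, and a grid search in six variables gives $V^*$ to within $1/Z$ in time $Z^{O(1)}$. The identity $\sup pl_n=\nu\sup\mathcal L-n\log(n/\nu)+n$ now yields $t$. □

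**Theorem 4.** *Assume ETH and fix $0<\varepsilon\le1$. There are $c>0$ and $p_0$ such that, for every fixed $p\ge p_0$ and every penalty satisfying A1 and A2, none of the following tasks can be performed on all regular samples in time $O(n^{cp})$:*

1. *finding an $n^{1-\varepsilon}$-maximizer;*
2. *computing $\sup pl_n$ to within $n^{1-\varepsilon}$;*
3. *computing $\sigma_1,\dots,\sigma_p$ of some $n^{1-\varepsilon}$-maximizer, each to within the absolute constant $\delta$.*

*If $p\le\log n$ is part of the input, none of them can be performed in time $\exp\{o((\log n/\log\log n)^2)\}$.*

Proof. By Theorem 3, each task decides the formula. By (5), the construction and the supposed algorithm together take time

$$n^{O(1+cp)}\le2^{C_\varepsilon(1/p+c)m},$$

where $C_\varepsilon$ depends only on $\varepsilon$. This contradicts ETH when $c$ and $1/p_0$ are small.

For the last assertion take $p=\lfloor\sqrt m/\log m\rfloor$. Then $\log n=O(\sqrt m\log m)$, and the supposed running time is $2^{o(m)}$. □

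**4. Upper Bounds.** Throughout this section $p<n$, and $n$ is sufficiently large.

**4.1 Grid search.** The following elementary bound shows that the exponent in Theorem 4 has the right order.

**Theorem 5.** *For the penalties P0 and P1, a 1-maximizer can be found on every regular sample in time $n^{O(p)}$.*

Proof. An EM step does not decrease $pl_n$. After one step the means may be taken in the range of the data, and for the penalty (4),

$$\sigma_j^2=\frac{2aS+\sum_i\pi_{ij}(x_i-\theta_j)^2}{2a+\sum_i\pi_{ij}}\in[n^{-6},n^3],$$

where the $\pi_{ij}$ are the membership probabilities. On this range the penalty and the component log-densities have derivatives $n^{O(1)}$.

Round the means and standard deviations to a grid of mesh $n^{-B}$. Round the weights upward to positive grid values and renormalize them. For a large absolute constant $B$, the loss is at most $1/4$. It remains to evaluate $pl_n$ to within $1/4$ at the $n^{O(p)}$ grid points. □

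**4.2 A common variance.** The construction in Section 3 uses the variances both to store numbers and to make many tails meet. With a common variance, grid search can be improved.

We use a consequence of Renegar (1992). For a polynomial of degree $e$ in $k$ variables with $b$-bit coefficients, a point of $[-1,1]^k$ whose value is within $2^{-b}$ of the maximum can be found in time $(ke)^{O(k)}b^{O(1)}$. Li and Schmidt (2017) applied Renegar's algorithm to mixtures in a related way.

**Theorem 6.** *On every regular sample, $l_n(G)$ can be maximized to within 1, subject to $\sigma_1=\cdots=\sigma_p$, in time $(p\log n)^{O(p)}n^{O(\sqrt p)}$.*

Proof. **Step 1.** Some observation is at least $n^{-2}/2$ from all the means. An EM step therefore brings the common variance into $[n^{-5}/4,4n^2]$. We enumerate $\sigma$ on a grid of $n^{O(1)}$ points, and rescale so that $\sigma=1$.

For an unnormalized mixture $F$, put

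$$\Psi(F)=\sum_i\log F(x_i)-n\int F+n.$$

This is at most the log-likelihood of $F/\int F$. Round as in Theorem 5, without renormalizing. For a suitable $\sigma$ we obtain a *reference* mixture whose value of $\Psi$ is within $1/2$ of the optimum. Its means are distinct multiples of $n^{-B}$ of size $n^{O(1)}$, and its weights are multiples of $n^{-B}$ in $(0,2]$.

**Step 2.** Let $L=\log n$. Split the reference components into groups wherever consecutive means differ by more than $L$. Each group has width at most $pL$. Call a group *small* if it has at most $\sqrt p$ components, and *large* otherwise. There are fewer than $\sqrt p$ large groups. Add empty small groups at $\pm\infty$.

A *link* consists of two successive small groups and the large groups between them. Its observations are those in the half-open interval between the leftmost means of the two small groups. To define its value, sum over these observations the logarithm of the total density of the link's components. Then subtract $n$ times the mass of those components, omitting the left small group.

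For any chain of links, $n$ plus the sum of the values is at most $\Psi$ of the combined mixture. For the reference chain the difference is $o(1)$. Indeed, at an observation of a link, each component outside the link is farther away by at least $L$ than some component inside it. Its relative contribution is thus at most $2n^Be^{-L^2/2}$.

**Step 3.** We optimize a link. Enumerate on the grid its two small groups and the two extreme components of each large group. This involves at most $4\sqrt p$ components, and so there are $n^{O(\sqrt p)}$ choices. Enumerate also the sizes of the large groups.

Each remaining component is confined to a box in its mean and log-weight. Suppose the central mean $\theta$ of the box is at distance $u$ from the nearer extreme mean of its group. We give the box half-widths $u/(400p^2L^2)$ and $1/400$. Since only $n^{-B}\le u\le pL$ is needed, $(pL)^{O(1)}$ boxes cover all grid positions. There are $(pL)^{O(p)}$ products of boxes.

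Fix one product, and enlarge it to the complex polydisc with four times the radii. Consider a free component at an observation $x$.

- If $u|x-\theta|\le p^2L^2$, its logarithm stays within $0.03$ of its central value on the polydisc.
- Otherwise $x$ lies outside the group. The exponent of the nearer extreme component then exceeds $-(x-\theta)^2/2$ by at least $u|x-\theta|/2$. Throughout the polydisc, the modulus of the free component is $O(n^Be^{-p^2L^2/3})$ times that extreme component.

Hence the density at each observation differs from its central value by a relative amount of at most $1/2$. The value of the link is therefore holomorphic on the polydisc, and differs from its central value by $O(np)$.

By Cauchy's estimates along lines through the center, its Taylor polynomial of degree $O(L)$ has error at most $n^{-3}$ on the real box. The coefficients can be computed to $(pL)^{O(1)}$ bits, by power series arithmetic, in time $n^{O(1)}(pL)^{O(p)}$. Renegar's algorithm then maximizes the value over the box to within $O(n^{-3})$, in further time $(pL)^{O(p)}$.

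**Step 4.** Choose the best chain with $p$ components by dynamic programming. A state is a small group together with the number of components used so far, so there are $n^{O(\sqrt p)}$ states. Each link of the reference chain lies in one of the products of boxes, and there are at most $p+1$ links. By Step 2, the resulting mixture has log-likelihood within $1/2+o(1)$ of the optimum after normalization. □

**4.3 Limitations and possible extensions.** Theorem 4 is a worst-case statement. It does not concern typical samples from a fixed, correctly specified mixture. Its constants $c$ and $p_0$ depend on the unknown constant in ETH, so it gives no information about two or three components.

For large fixed $p$, Theorems 4 and 6 separate, under ETH, the two maximizations in the likelihood ratio test of equal variances, which Chen, Tan and Zhang use with $p=2$ in their data example. We have not determined whether the exponent $\sqrt p$ for the null model can be replaced by a constant.
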